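\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mult}{\operatorname{mult}}

\title{Expected Betti numbers determine closed oriented hyperbolic surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much geometry is contained in the expected Betti numbers of the Vietoris--Rips complex of a random sample. We prove that the expected number of connected components, known for all sample sizes and all sufficiently small scales, determines a uniformly sampled closed oriented hyperbolic surface up to isometry among all closed oriented Riemannian manifolds with a continuous sampling density. The expected first Betti number determines such a surface among surfaces of the same kind. In particular, both invariants distinguish surfaces that the Laplace spectrum does not.
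\end{abstract}

\maketitle

\section{Introduction}
One of the foundations of topological data analysis is that a dense sample of a closed Riemannian manifold $M$ determines its homotopy type \cite{Latschev,NSW}. Paik and van Koert \cite{PvK} put this in terms of expectation values. For a tuple $\mathbb{X}_n$ of $n$ independent, identically distributed points of $M$, they study the expected Betti curves
$$
b_k^M(n,t):=\mathbb{E}\bigl[\beta_k(\VR(\mathbb{X}_n,t))\bigr].
$$
They show that these are Lipschitz in $t$ and that, for a positive density and small $t$, they converge to $\beta_k(M)$ as $n\to\infty$.

The limit forgets the metric, and for a surface it retains only the genus. If the aim is to find the shape of data, we should ask whether the curves know the metric before the limit is taken. There is reason for doubt, because they are averages of a single integer. For densities $f$ on $\R^d$, the thermodynamic limits of expected Betti and Euler curves depend only on the law of $f(X)$ \cite{VFKS,FH}.

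The positive results that we know of either recover local quantities or use much richer data. M\'emoli and Needham \cite{MN} show that the law of the distance between two points detects constant curvature on a surface. Curvature also appears in short bars \cite{BHPW} and in subgraph counts \cite{HNS}. Gromov's reconstruction theorem \cite{Gromov} recovers the whole space from the laws of all distance matrices. Laws of barcodes are studied in \cite{BGMP,GM}, and the inverse theorems for point clouds in \cite{SWB,BHLLT} use barcodes of labeled subsets or the exact barcode of a generic cloud. On the circle, the law of the homotopy type is known explicitly \cite{Park}.

Hyperbolic surfaces are a natural test case. In dimension at least three, the homotopy type of a closed hyperbolic manifold determines its metric by Mostow rigidity. The surfaces of genus $g$, however, form a family of dimension $6g-6$ in which the topology, the area and the local geometry are all constant. We show that the simplest expected Betti curve separates all of them. Manifolds are connected throughout.

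\begin{theorem}\label{thm:zero}
Let $M$ be a closed oriented hyperbolic surface with its normalized area measure. Let $M'$ be a closed oriented Riemannian manifold with a probability measure that has a continuous density. Suppose that for some $\varepsilon>0$ we have
$$
b_0^M(n,t)=b_0^{M'}(n,t)\qquad\text{for all } n\geq 1 \text{ and } 0<t<\varepsilon .
$$
Then $M'$ is isometric to $M$, and its measure is the normalized area measure.
\end{theorem}

Here $b_0^M(n,t)$ is the expected number of components of a random geometric graph, so the theorem applies to the \v{C}ech complex as well. The same argument works in degree one.

\begin{theorem}\label{thm:one}
Let $M$ and $M'$ be closed oriented hyperbolic surfaces with their normalized area measures. If for some $\varepsilon>0$ we have $b_1^M(n,t)=b_1^{M'}(n,t)$ for all $n\geq1$ and $0<t<\varepsilon$, then $M$ and $M'$ are isometric.
\end{theorem}

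No genericity is assumed. By comparison, the Laplace spectrum determines a generic hyperbolic surface \cite{Wolpert}, but not every one \cite{Vigneras,Sunada,Buser}. Below the injectivity radius, the operator with kernel $\mathbf 1_{d(x,y)\le t}$ is a function of the Laplacian. The random geometric graphs of isospectral surfaces therefore have the same expected number of cycles of every length. By Theorem~\ref{thm:zero}, their expected numbers of components differ for some $n$ and $t$ unless the surfaces are isometric.

The proof starts from an analogue of the Selberg trace formula in which cyclic subgroups of $\pi_1(M)$ are replaced by all finitely generated subgroups. A subgroup begins to contribute when $nt$ reaches the length of a shortest bridgeless graph that carries it. If $M$ and $M'$ are not isometric, there is a first length at which their subgroups differ. The main difficulty is that different subgroups entering at this length might cancel. We compute the singularities in $t$ of their contributions, and we use Ax's theorem from functional transcendence to show that they cannot.

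These are uniqueness theorems, and we give no stability estimate or bound on the sample size. The proof uses constant curvature and dimension two. We do not know whether expected Betti curves determine every closed Riemannian manifold. Section~\ref{sec:systole} gives an explicit formula for the first term that depends on the global geometry.

\section{Preliminaries}

\subsection{Simplicial complexes, graphs and notation}
The complex $\VR(\mathbb{X},t)$ is the clique complex of the graph joining points of $\mathbb{X}$ at distance at most $t$. Betti numbers are taken over a fixed field. Graphs are finite, and may have loops and multiple edges unless they are called simple. We use the following terms.
\begin{itemize}
\item A {\bf cycle} is a subgraph homeomorphic to a circle. The {\bf rank} of a connected graph is its first Betti number.
\item A connected graph with a cycle is {\bf bridgeless} if no interior point of an edge separates it, and {\bf 2-connected} if no point separates it. These notions agree if all degrees are at most $3$.
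\item For a set $B$ of edges, $\rk B$ is the size of a largest forest in $B$.
\end{itemize}
The functions $\exp$ and $\log$ act on vectors coordinatewise. We need two results on graphs.

\begin{theorem}[Crapo \cite{Crapo}]\label{thm:crapo}
For a 2-connected graph with edge set $E$, $|E|\ge2$, the number $(-1)^{\rk E}\sum_{B\subseteq E}(-1)^{|B|}\rk B$ is positive. It is unchanged by subdividing edges.
\end{theorem}

\begin{theorem}[Mader \cite{Mader}]\label{thm:mader}
In a 2-connected graph, a cycle whose vertices all have degree at least $3$ contains an edge whose removal leaves the graph 2-connected.
\end{theorem}

Mader's theorem is stated for simple graphs. If an edge of the cycle has a parallel edge, we can remove it. Otherwise we apply the theorem to the underlying simple graph.

\subsection{Ingredients from hyperbolic geometry}
A general reference is \cite{Buser}. On the hyperbolic plane $\Hyp$, the maps $\exp_y^{-1}$ are $1$-Lipschitz. The distance is a convex function on $\Hyp\times\Hyp$. At a pair of distinct points, the kernel of its Hessian consists of the motions of both points along the geodesic through them.

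By a {\bf cover} we mean a connected Riemannian covering $S$ of a closed oriented hyperbolic surface such that $\pi_1(S)$ is finitely generated and non-trivial. It is a {\bf cylinder} if $\pi_1(S)$ is cyclic. The convex core of a cover is compact. Hence its deck group is finite, and essential loops of bounded length stay in a compact set. An essential simple closed curve is primitive in $\pi_1(S)$ and is homotopic to a simple closed geodesic. Disjoint curves of this kind have disjoint or equal geodesics.

A {\bf carrier} of $S$ is a piecewise geodesic map from a connected graph to $S$ that is surjective on $\pi_1$. Constant edges are allowed. Shortest carriers were used by White \cite{White} and Souto \cite{Souto} to study hyperbolic $3$-manifolds, and we will use a bridgeless variant.

Suppose that $S$ is not a cylinder, and fix a homotopy class of carriers on a graph with $v$ vertices. By lifting equivariantly, we identify the maps in this class that have geodesic edges with the points of $\Hyp^v$. We call them {\bf configurations}. The edge lengths $L_i$ are convex functions on $\Hyp^v$, their sum is proper, and each $\cosh L_i$ is a polynomial in hyperboloid coordinates.

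\subsection{Ingredients from transcendence theory}
\begin{theorem}[Ax {\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $K$ be a field of characteristic zero with derivations $\partial_j$ and field of constants $C$. Let $y_1,\ldots,y_s\in K$ be linearly independent over $\Q$ modulo $C$, and let $z_i\in K^\times$ satisfy $\partial_jz_i=z_i\partial_jy_i$. Then $C(y,z)$ has transcendence degree at least $s+\operatorname{rank}(\partial_jy_i)$ over $C$.
\end{theorem}

The next statement is a case of the uniform versions due to Zilber \cite{Zilber} and Kirby \cite{Kirby}.

\begin{corollary}\label{cor:ax}
Let $Z\subseteq\R^s$ be such that $\exp Z$ is semialgebraic of dimension at most $s-2$. There are finitely many non-zero integral linear forms such that, on every analytic arc in $Z$ contained in a two-dimensional linear subspace, one of them is constant.
\end{corollary}
\begin{proof}
The Zariski closure of $\exp Z$ has dimension at most $s-2$. If the claim fails, then for each $j$ there is such an arc on which no non-zero integral form of norm at most $j$ is constant. In an ultrapower of the differential field of meromorphic germs, these arcs and their exponentials define tuples $y$ and $z$ as in Theorem~\ref{thm:ax}. Over the constants, $y$ has transcendence degree at most $2$, and $z$ has transcendence degree at most $s-2$. This contradicts the lower bound $s+1$.
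\end{proof}

\section{Expectation values as sums over covers}
Let $M$ be a closed oriented hyperbolic surface of area $A$, sampled uniformly. Fix $k\in\{0,1\}$, and let $t$ be less than the injectivity radius. For a set $B$ of edges of a simple graph, let $T(B)$ be $-\rk B$ if $k=0$, and the first Betti number of the clique complex of $B$ if $k=1$. For a simple graph $H$ without isolated vertices, put
$$
w(H):=\sum_{B\subseteq E(H)}(-1)^{|E(H)\setminus B|}\,T(B).
$$
The function $T$ is additive over unions of graphs that share at most one vertex. Hence $w(H)=0$ unless $H$ is an edge or is 2-connected. If $H$ has no triangles, the two choices of $T$ differ by $|B|$. For 2-connected $H$ of rank $r$ without triangles, the two weights therefore agree, and Theorem~\ref{thm:crapo} gives
\begin{equation}\label{eq:sign}
(-1)^{r-1}w(H)>0 .
\end{equation}

Let $S$ be a cover of $M$. A tuple $x\in S^n$ with $d(x_i,x_j)\le t$ for all edges $ij$ of $H$ defines a map $H\to S$ by shortest geodesics. Let $U_H(S,t)\subseteq S^n$ be the set of those tuples for which this map is a carrier. We define
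$$
\Phi_S(n,t):=\sum_H w(H)\vol U_H(S,t),
$$
where $H$ runs over the 2-connected simple graphs on $\{1,\ldots,n\}$. This function depends only on the isometry class of $S$. Let $\mult_M(S)$ be the number of equivalence classes of covers of $M$ isometric to $S$, each weighted by the reciprocal of the order of its deck group.

\begin{proposition}\label{prop:expansion}
There is a function $b_k^{\rm loc}(n,t)$, depending on $M$ only through $A$, such that
$$
b_k^M(n,t)=b_k^{\rm loc}(n,t)+\sum_{j=3}^n\binom nj A^{-j}\sum_S\mult_M(S)\,\Phi_S(j,t).
$$
The inner sum runs over isometry classes of covers.
\end{proposition}
\begin{proof}
By M\"obius inversion, $\beta_k(\VR(\mathbb X_n,t))$ is the sum of $w(H)$ over the subgraphs $H$ of the $1$-skeleton without isolated vertices, plus $n$ if $k=0$. A given $H$ on $j$ vertices occurs with probability $A^{-j}$ times the volume of the set of tuples in $M^j$ whose $H$-edges have length at most $t$. We split this set according to the conjugacy class of the image of $\pi_1(H)$ in $\pi_1(M)$.

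The part with trivial image lifts to $\Hyp$, so its volume is $A$ times a function of $H$ and $t$. If the image corresponds to a cover $S$, then $U_H(S,t)$ projects onto that part by a local isometry. The fibers are the orbits of the deck group, which gives the stated weights.
\end{proof}

The sums are finite by the first part of the next proposition.

\begin{proposition}\label{prop:minimal}
Fix $C>0$, and consider carriers in which every edge and every simple path has length at most $C$. Only finitely many covers of $M$ have such a carrier. If such a carrier is 2-connected, and no proper subgraph is a 2-connected carrier, then it has no null-homotopic cycle, and its rank is bounded in terms of $M$ and $C$.
\end{proposition}
\begin{proof}
The fundamental group of any connected subgraph is generated by loops of length at most $3C$. If we lift the base point to a fixed compact fundamental domain, these loops lie in a fixed finite subset of $\pi_1(M)$. This proves the first claim. It also bounds the length of any strictly increasing chain of subgroups carried by subgraphs through the base point.

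Let $K$ be a 2-connected subgraph of a 2-connected graph $H$. A $K$-ear is a path with distinct ends that meets $K$ exactly in its ends. We claim that the groups $\pi_1(K\cup P)$, for $K$-ears $P$, generate $\pi_1(H)$ together with $\pi_1(K)$. Build $H$ from $K$ by adding ears one at a time. When an ear $Q$ is added, Menger's theorem joins its ends to $K$ by disjoint paths in the graph built so far. This gives a $K$-ear that runs through $Q$ once, and the claim follows by induction. So, starting from a cycle, we can enlarge the carried subgroup by one ear at a time. We reach a 2-connected carrier in boundedly many steps, which bounds the rank.

Finally, suppose there is a null-homotopic cycle. Then the carrier is not a circle. After suppressing the vertices of degree $2$, we can remove an edge of this cycle by Theorem~\ref{thm:mader}. The result is still a 2-connected carrier, which is a contradiction.
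\end{proof}

Let $\ell(S)$ be the infimum of the lengths of bridgeless carriers of $S$. For a cylinder this is the length of the core geodesic. The infimum is always attained. Indeed, replacing each vertex of degree at least $4$ by a cycle mapped to a point makes a bridgeless carrier 2-connected. By Proposition~\ref{prop:minimal} we may then bound its rank, straighten its edges and use compactness.

\begin{definition}
If $S$ is not a cylinder, a {\bf net} in $S$ is the image of a bridgeless carrier of length $\ell(S)$.
\end{definition}

\begin{proposition}\label{prop:net}
A net $Y$ is an embedded bridgeless geodesic graph, and the minimizing carrier covers each of its edges once. After suppressing vertices of degree $2$, each vertex $y$ is of one of two types.
\begin{itemize}
\item A {\bf junction}: three half-edges meet at angles $2\pi/3$.
\item A {\bf pinch}: four half-edges have unit directions $u,u',-u,-u'$, where the angle between $u$ and $u'$ lies in $(0,\pi/3]$. The set $Y\setminus\{y\}$ has two components, called sides. One is attached along $u,u'$, and the other along $-u,-u'$.
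\end{itemize}
\end{proposition}
\begin{proof}
Contract constant edges, subdivide, and identify vertices with the same image. We obtain a bridgeless carrier of the same length in which two edges either have the same image or meet only at vertices. By minimality, the unit directions at each vertex add up to zero.

Suppose two half-edges at $y$ make an angle less than $2\pi/3$, possibly zero. Replacing their initial segments by a tripod shortens the carrier, so the stem of the tripod must be a bridge. These two half-edges are then exactly the half-edges of one component of the complement of $y$. Such pairs are disjoint. The half-edges at $y$ therefore fall into classes of size one or two, and members of different classes make angles of at least $2\pi/3$. There are two or three classes.

With three classes, all these angles equal $2\pi/3$, and the members of a class have the same direction. Since the directions add up to zero, we have a junction or a doubled junction. A doubled junction can be shortened by replacing its central part with a small triangle.

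With two classes, the sizes are equal, since there is no bridge. We get a straight vertex of degree $2$, or directions $u,u',-u,-u'$ as in the statement, except that $u=u'$ is still possible. So a doubled edge can only continue straight, as a doubled edge. The whole carrier would then be a doubled closed geodesic, which is impossible.
\end{proof}

At a pinch $y$ we write $u-u'=\varphi_y\nu_y$, where $|\nu_y|=1$ and $0<\varphi_y\le1$. The {\bf resolution} $\tilde Y$ is obtained by replacing each pinch $y$ with two vertices joined by a constant edge, called a {\bf rung}. The vertex $y_+$ receives $u$ and $-u'$, and the vertex $y_-$ receives $u'$ and $-u$. A rung is {\bf stiff} if $\varphi_y<1$. The edges of $Y$ are called {\bf long}. The graph $\tilde Y$ is cubic and 2-connected, and it becomes embedded when each $y_+$ is moved slightly in the direction $\nu_y$. We record three consequences.
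\begin{enumerate}
\item[(N1)] \emph{The sum of the long edge lengths has positive definite Hessian at the configuration $\tilde Y$.} Indeed, each vertex has two long half-edges with independent directions. In particular, $\tilde Y$ is the only length minimizer in its homotopy class.
\item[(N2)] \emph{No cycle of $\tilde Y$ or $Y$ is null-homotopic, and $S$ contains finitely many nets.} A proper 2-connected subgraph of $\tilde Y$ omits a long edge, or omits a rung and so has a corner that can be shortened. Hence it is not a carrier. Now apply Proposition~\ref{prop:minimal} and (N1).
\item[(N3)] \emph{At the configuration $Y$, the only relations $\sum a_i\,dL_i=0$ are those with all $a_i$ equal.} The three coefficients at a junction are equal, and so are opposite coefficients at a pinch. We show that $a$ is constant on each side of a pinch $y$, by induction on the number of pinches in that side. Each of these pinches has a smaller side facing away from $y$, so its four coefficients agree. Since the side is connected, the claim follows.
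\end{enumerate}

\section{Volume computations near the threshold}\label{sec:volume}
Let $M$ and $M'$ be closed oriented hyperbolic surfaces of equal area whose curves $b_k$ agree for all $n$ and all small $t$. Put $\delta(S):=\mult_M(S)-\mult_{M'}(S)$. Proposition~\ref{prop:expansion} and induction on $n$ give
\begin{equation}\label{eq:zero}
\sum_S\delta(S)\,\Phi_S(n,t)=0
\end{equation}
for all $n$ and all $t$ in a fixed interval $(0,\varepsilon)$. \emph{We assume that $\delta\neq0$ and work toward a contradiction.}

Let $\ell$ be the least value of $\ell(S)$ with $\delta(S)\ne0$, and let $\mathcal S$ be the finite set of such covers attaining it. The {\bf gain} of a net $Y$ is
$$
\kappa(Y):=\tfrac12\#\{\text{junctions}\}+\sum_{\text{pinches }y}\varphi_y>0 .
$$
Let $\kappa$ be the largest gain of a net in a member of $\mathcal S$, with $\kappa=0$ if $\mathcal S$ consists of a cylinder. Such nets of gain $\kappa$ are called {\bf optimal}. We write $S_Y$ for the cover containing $Y$.

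Let $Y$ be optimal of rank $r$, so $\tilde Y$ has $2r-2$ vertices and $3r-3$ edges. A vector $m$ of positive integers indexed by these edges is {\bf admissible} if $m_i=1$ on stiff rungs and $\sum m_i=N:=n+r-1$. Subdividing each edge $i$ into a chain of $m_i$ edges gives a graph $\tilde Y_m$ with $n$ vertices.

We say that $(n,t)$ is {\bf near the threshold} if it runs through a sequence with $n\to\infty$ and
$$
(n+\kappa)t\le \ell+o(t).
$$
Statements about such pairs are meant for all sufficiently late terms.

\begin{proposition}\label{prop:window}
Let $(n,t)$ be near the threshold and $\delta(S)\neq0$. Let $H\to S$ be a 2-connected simple carrier with $n$ vertices and geodesic edges of length at most $t$. Then $S\in\mathcal S$. If $\kappa=0$, then $H$ is a cycle. If $\kappa>0$, then $H$ with its homotopy class is $\tilde Y_m$ for an optimal $Y$ and an admissible $m$. In that case, along each subsequence with fixed $Y$, the angles at vertices of degree $2$ tend to $\pi$, and the directions at the other vertices tend to those of $\tilde Y$, with each rung pointing from $y_-$ to $y_+$ along $\nu_y$.
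\end{proposition}
\begin{proof}
We pass to subsequences freely. Let $H'\subseteq H$ be a minimal 2-connected carrier, with $n'\le n$ vertices and rank $r$. By Proposition~\ref{prop:minimal}, we may assume that $S$ and $r$ are fixed. The length of $H'$ is at most $(n+r-1)t\le\ell+o(1)$, so $S\in\mathcal S$.

If $S$ is a cylinder, then $H$ has an essential cycle, which has length at least $\ell$. This forces $\kappa=0$, and the cycle must use all $n$ vertices. A further edge would give an essential cycle with fewer vertices, so $H$ is a cycle.

Assume now that $S$ is not a cylinder. Decompose $H'$ into chains between vertices of degree at least $3$. Let chain $i$ have $m_i$ edges, and let $L_i\le m_it$ be the length of its straightening. The straightened maps converge to a carrier of length $\ell$, whose image is a net $Y$. Since $H'$ has no null-homotopic cycle, the chains that collapse form a forest.

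We compare the limit with Proposition~\ref{prop:net}. A junction comes from a single vertex of degree $3$. A pinch comes from two chains passing through it, from a vertex of degree $4$, or from one collapsed chain between two vertices of degree $3$. The second case would give a separating vertex of $H'$. In the third case, each end of the collapsed chain has one half-edge from each side, since $H'$ has no bridge. The long directions at its ends $z_\pm$ thus add up to $\pm\varphi'_y\nu_y$, where $\varphi'_y\in\{0,\varphi_y\}$.

Let $J$ be the set of pinches of the third kind, and let $m_y$ be the number of edges in the collapsed chain at $y\in J$. Convexity gives
\begin{equation}\label{eq:convex}
t\sum_{\rm long}m_i\ \ge\ \sum_{\rm long}L_i\ \ge\ \ell-\sum_{y\in J}\varphi'_y\langle\nu_y,\exp_y^{-1}z_+-\exp_y^{-1}z_-\rangle\ \ge\ \ell-t\sum_{y\in J}\varphi'_ym_y ,
\end{equation}
where long means not collapsed. The graph $H'$ has $n'+r-1$ edges, and $r-1=\frac12\#\{\text{junctions}\}+|J|$. Hence
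$$
n'+\tfrac12\#\{\text{junctions}\}+\sum_{y\in J}\bigl(1-(1-\varphi'_y)m_y\bigr)\ \ge\ \frac{\ell}{t}\ \ge\ n+\kappa-o(1).
$$
Each summand is at most $\varphi'_y$. The left side is therefore at most $n+\kappa$, and it is smaller by a fixed amount unless all of the following hold: $n'=n$, the net $Y$ is optimal, $J$ contains every pinch, $\varphi'_y=\varphi_y$, and $m_y=1$ on stiff rungs. So $H'=\tilde Y_m$, and each inequality in \eqref{eq:convex} is an equality up to $o(t)$.

It follows that $m_it-L_i=o(t)$ for every chain, and that the rungs have limiting directions $\nu_y$. Vertices $a$ steps apart on a lifted chain are at distance $at-o(t)$. Consider a vertex $a$ steps from an end $z$ of a chain, with $at\to0$. In normal coordinates at the limiting vertex of $Y$, it lies at $z+at(u+o(1))$, where $u$ is the limiting direction of the chain. This proves the claims about angles.

It remains to show that $H=H'$. Since $Y$ is embedded, an additional edge must join two different chain ends near a vertex of $Y$. Two chains with a common end meet at a limiting angle greater than $\pi/2$, so their other vertices are more than $t$ apart. A long direction at $y_\pm$ has inner product $\pm\varphi_y/2$ with $\nu_y$. So vertices on long chains at opposite ends of a rung are also more than $t$ apart, unless they are the two ends of a rung with $m_y=1$. There is no additional edge.
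\end{proof}

If $\kappa=0$, take $t=\ell/n+n^{-3}$. Only $n$-cycles in one cylinder contribute to \eqref{eq:zero}, and they have positive weight and volume. This is already a contradiction, so from now on $\kappa>0$.

Let $V_{Y,m}(t)$ be the volume of the set of configurations of $\tilde Y_m$ in $\Hyp^n$ with all edge lengths at most $t$. By (N1), the identification of a carrier with some $\tilde Y_m$ is unique. Near the threshold, \eqref{eq:zero} divided by $n!$ becomes
\begin{equation}\label{eq:finite}
\sum_{Y\text{ optimal}}\epsilon_Y\sum_{m\text{ admissible}}V_{Y,m}(t)=0 .
\end{equation}
Here $\epsilon_Y$ is $\delta(S_Y)$ times the common weight of the fine subdivisions of $\tilde Y$. Only subdivisions that are fine on long edges contribute, as we now check.

Let $\ell p_Y\in\R^{3r-3}$ be the length vector of $\tilde Y$. Let $\omega^*$ be the vector with entries $1$ on long edges and $\varphi_y$ on rungs. For admissible $m$ we have
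\begin{equation}\label{eq:gain}
\omega^*\cdot m=n+\kappa .
\end{equation}
By the convexity estimate in \eqref{eq:convex} and by (N1), the function $\omega^*\cdot L$ has minimum $\ell$, attained only at $\tilde Y$. So $m/N\to p_Y$ for the non-zero terms of \eqref{eq:finite}.

\begin{proposition}\label{prop:volume}
For each optimal $Y$ there is a germ of an analytic hypersurface $\Sigma_Y\subset\R^{3r-3}$ at $\ell p_Y$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Sigma_Y$, the quantity $\omega^*\cdot L-\ell$ is bounded above and below by positive multiples of $|L-\ell p_Y|^2$. The germ $\exp\Sigma_Y$ is semialgebraic.
\item[(b)] Let $\Sigma_Y^0$ be the slice where all rung coordinates vanish. It consists of length vectors of configurations of $Y$. It contains the length vector of each configuration near $Y$ at which the $dL_i$ are dependent.
\item[(c)] For $x$ near $p_Y$ with $\sum x_i=1$, define $F_Y(x)$ by $F_Y(x)x\in\Sigma_Y$. Let $\omega(x)$ be the normal at that point with $\omega(x)\cdot x=1$, and put
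$$
G_Y(x):=-\tfrac32\sum_ix_i\log\omega_i(x).
$$
There is a positive analytic germ $B_Y$ at $p_Y$ such that the following holds when $x=m/N$ is near $p_Y$. With $t_m:=F_Y(x)/N$, the function $V_{Y,m}$ vanishes for $t\le t_m$, and
$$
V_{Y,m}(t)\sim C(n,r,t_m)\,B_Y(x)\,e^{NG_Y(x)}\,(t-t_m)^{(3n+r)/2-1}\qquad\text{as }t\downarrow t_m .
$$
The factor $C(n,r,t_m)$ is positive and depends only on its arguments.
\end{enumerate}
\end{proposition}
\begin{proof}
We use polar coordinates for the rungs. Let $z$ be a configuration of $Y$. Put $y_-$ at $z_y$, and put $y_+$ at signed distance $s_y$ from it, at angle $\theta_y$ to the parallel transport of $\nu_y$. The rung coordinate of $L$ is $s_y$.

Single out a long edge $0$ and write $L=(L_0,L')$. By (N3) we can choose functions $\zeta$ of $z$ such that $(L',\zeta,\theta)$ are analytic coordinates near the point with $z=Y$ and $s=\theta=0$. The number of coordinates in $(\zeta,\theta)$ is $2(2r-2)-(3r-4)=r$. Write $L_0=f(L',\zeta,\theta)$. As $f$ does not depend on $\theta_y$ when $s_y=0$, the system
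\begin{equation}\label{eq:system}
\partial_\zeta f=0,\qquad s_y^{-1}\partial_{\theta_y}f=0
\end{equation}
is analytic. For $z=Y$ and $s=0$ we have $\partial_{s_y}f=-\varphi_y\cos\theta_y$. At the base point, the Jacobian of \eqref{eq:system} in $(\zeta,\theta)$ is therefore block triangular, with diagonal blocks $\partial_\zeta^2f$ and $\operatorname{diag}(\varphi_y)$. The first block is positive definite by (N1). We solve \eqref{eq:system} for $(\zeta,\theta)$ and substitute into $f$. This gives an analytic function $f_0(L')$, and we let $\Sigma_Y$ be its graph. Setting $s=0$ gives (b).

The function $\omega^*\cdot L$ of $(z,s,\theta)$ is critical at the base point. To second order it does not involve $\theta$, and it equals the form in (N1) evaluated on the displacement of the vertices. This form is positive definite in $(z,s)$, and $dL$ factors through $(z,s)$ at the base point. This gives the bounds in (a).

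A point of $\Sigma_Y$ with all $s_y>0$ is a critical value of the length map of $\tilde Y$. By the semialgebraic Sard theorem, the exponentials of these points satisfy a non-trivial polynomial equation. This equation persists on $\exp\Sigma_Y$ by analyticity. So $\exp\Sigma_Y$ is the graph of an analytic algebraic function, and it is a semialgebraic germ \cite[Chapter 8]{BCR}.

For (c), put $\bar L=t_mm\in\Sigma_Y$. The corresponding configuration is a critical point of the convex function $\omega\cdot L$, where $\omega=\omega(x)$ has positive entries. By (N1) it is the unique minimum, and it is non-degenerate. Thus the conditions $L_i\le m_it$ have no solution for $t<t_m$, and their solution set shrinks to this configuration as $t\downarrow t_m$.

We first integrate over the interior vertices of a chain with $j\ge2$ edges whose ends are at distance $jt-\sigma$. In Fermi coordinates $(a,b)$, the length of an edge is, to leading order,
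\begin{equation}\label{eq:fermi}
a_{i+1}-a_i+\frac{(b_i^2+b_{i+1}^2)\cosh t-2b_ib_{i+1}}{2\sinh t}.
\end{equation}
Let $Q(b)$ be the sum of the quadratic terms, with $b_0=b_j=0$. Its Hessian is tridiagonal, with determinant $\sinh(jt)/\sinh^jt$. Integration over $a$ gives $(\sigma-Q(b))_+^{j-1}/(j-1)!$. As $\sigma\downarrow0$, the volume of the chain is therefore asymptotic to
\begin{equation}\label{eq:chain}
(2\pi\sinh t)^{(j-1)/2}\Bigl(\frac{\sinh t}{\sinh jt}\Bigr)^{1/2}\frac{\sigma^{3(j-1)/2}}{\Gamma(3(j-1)/2+1)} .
\end{equation}
This formula is also correct for $j=1$.

Next we push the volume of $\Hyp^{2r-2}$ forward by $L$. The volume form is $\prod s_y\,dL'd\zeta\,d\theta$ times a positive analytic function. By \eqref{eq:system}, the Hessian determinant of $f$ in $(\zeta,\theta)$ at its minimum is also $\prod s_y$ times a positive analytic function. By the Morse lemma, the density of the pushforward as $L\to\bar L$ is asymptotic to
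$$
\rho(x)\prod_y\bar L_y^{1/2}\,\bigl(L_0-f_0(L')\bigr)_+^{r/2-1},
$$
where $\rho$ is a positive analytic germ at $p_Y$ and the product runs over the rungs.

Put $\sigma_i=m_it-L_i$, $\alpha_i=3(m_i-1)/2$ and $\tau=N(t-t_m)$. Then $\omega_0(L_0-f_0(L'))=\tau-\omega\cdot\sigma+O(\tau^2)$ on the domain of integration. Dirichlet's integral gives
$$
\int_{\sigma\ge0}\prod_i\frac{\sigma_i^{\alpha_i}}{\Gamma(\alpha_i+1)}\cdot\frac{(\tau-\omega\cdot\sigma)_+^{r/2-1}}{\Gamma(r/2)}\,d\sigma
=\frac{\tau^{(3n+r)/2-1}}{\Gamma((3n+r)/2)}\prod_i\omega_i^{-\alpha_i-1}.
$$
Combining this with \eqref{eq:chain} proves (c), with
$$
B_Y=\rho\,\omega_0^{1-r/2}\prod_i\Bigl(\frac{\omega_i}{\sinh\bar L_i}\Bigr)^{1/2}\prod_y\bar L_y^{1/2},\qquad \bar L=F_Y(x)x .
$$
This is analytic and positive at $p_Y$, because $s/\sinh s$ is so at $s=0$.
\end{proof}

Let $\mathcal Y$ be the set of optimal nets of least rank. From now on $r$ denotes that rank, and $N=n+r-1$.

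\begin{proposition}\label{prop:cancel}
Fix $Y_0\in\mathcal Y$ and $C>0$. For all large $N$, and all admissible $m_0$ with $|m_0-Np_{Y_0}|\le C$, we have
\begin{equation}\label{eq:cancel}
\sum\epsilon_Y\,B_Y(m/N)\,e^{NG_Y(m/N)}=0 .
\end{equation}
The sum runs over $Y\in\mathcal Y$ and admissible $m$ with $m/N$ near $p_Y$ and $F_Y(m/N)=F_{Y_0}(m_0/N)$. In it, $|m-Np_Y|$ is bounded independently of $N$.
\end{proposition}
\begin{proof}
By \eqref{eq:gain} and Proposition~\ref{prop:volume}(a), the number $(n+\kappa)t_m-\ell$ is comparable to $|m/N-p_Y|^2$. This gives the last claim, and it shows that \eqref{eq:finite} holds on a neighborhood of $t_*:=t_{m_0}$.

We claim that each term with $t_m<t_*$ is smooth at $t_*$. It suffices to show that, at each configuration with all edges of length at most $t_*$, the lengths equal to $t_*$ have independent differentials. We can then use them as local coordinates and apply a partition of unity. Suppose there is a relation among them. By the angles in Proposition~\ref{prop:window}, its coefficients at any vertex are all positive, all negative or all zero. So we may take them positive on all edges. By convexity, the configuration minimizes the corresponding weighted length. This is impossible, since another configuration has all edges of length $t_m<t_*$.

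The terms with $t_m>t_*$ vanish near $t_*$. Hence the sum of the terms with $t_m=t_*$ is smooth at $t_*$. It is zero for $t<t_*$, so it vanishes to infinite order there. The exponent in Proposition~\ref{prop:volume}(c) increases with the rank, and the coefficient of the least exponent gives \eqref{eq:cancel}.
\end{proof}

\section{Proof of the rigidity theorems}
We first deduce from \eqref{eq:cancel} that two of the hypersurfaces are linearly equivalent. We then show that the equivalence permutes the coordinates, and finally that the two covers are isometric.

For $Y\in\mathcal Y$, let $E_Y\subseteq\R^{3r-3}$ be the subspace where all stiff rung coordinates are equal, and let $E_Y^0$ be the subspace where they vanish. Since $\sum_y(1-\varphi_y)=r-1-\kappa$, either every net in $\mathcal Y$ has a stiff rung or none has.

\begin{proposition}\label{prop:linear}
There are $Y,Y'\in\mathcal Y$ with $\delta(S_Y)\delta(S_{Y'})<0$, and a linear isomorphism $P:E_Y^0\to E_{Y'}^0$, with the following properties. It preserves the sum of the coordinates, sends $p_Y$ to $p_{Y'}$, sends $\Sigma_Y\cap E_Y^0$ to $\Sigma_{Y'}\cap E_{Y'}^0$, and satisfies $G_{Y'}\circ P=G_Y$.
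\end{proposition}
\begin{proof}
Choose $Y_0\in\mathcal Y$ with $\dim E_{Y_0}$ maximal. Let $\mathbb A_Y$ be the affine space of vectors with coordinate sum $0$ and stiff rung coordinates $1$. Let $K_Y$ be the set of its integer points with positive rung coordinates. Then $K_Y$ is Zariski dense in $\mathbb A_Y$, and $\mathbb A_Y$ together with $p_Y$ spans $E_Y$.

\emph{Step 1: replacing $1/N$ by a variable.} We claim that for each $v_0\in K_{Y_0}$ there is a finite set $\mathcal C(v_0)$ of pairs $(Y,v)$ with $v\in K_Y$, containing $(Y_0,v_0)$, such that
\begin{gather}
F_Y(p_Y+hv)=F_{Y_0}(p_{Y_0}+hv_0)\quad\text{for all }(Y,v)\in\mathcal C(v_0),\label{eq:match}\\
\sum_{(Y,v)\in\mathcal C(v_0)}\epsilon_Y\,B_Y(p_Y+hv)\,e^{G_Y(p_Y+hv)/h}=0\label{eq:amplitude}
\end{gather}
as germs at $h=0$. These germs are analytic because $G_Y(p_Y)=0$.

Let $\mathbf p=(p_Y)_{Y\in\mathcal Y}$, and let $\mathfrak t$ be the Lie algebra of the closed subgroup that it generates modulo the integer lattice. Consider those $N$ for which $N\mathbf p+\eta_N$ is integral for some $\eta_N$ in a small ball of $\mathfrak t$. The points $(\eta_N,1/N)$ accumulate at $(\eta,0)$ for every small $\eta\in\mathfrak t$. An analytic germ on $\mathfrak t\times\R$ that vanishes at these points for all large $N$ is zero. Otherwise we could divide it by the largest possible power of $h$ and let $N\to\infty$ to get a contradiction.

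For such $N$, write $\eta=\eta_N$ and $h=1/N$. Each $\eta_Y$ has coordinate sum zero and vanishes on rungs. So the vectors in \eqref{eq:cancel} have the form $m/N=p_Y+h(\eta_Y+v)$ with $v\in K_Y$. For fixed $v_0$, only finitely many pairs $(Y,v)$ occur. Let $\mathcal C(v_0)$ consist of those for which
$$
F_Y(p_Y+h(\eta_Y+v))-F_{Y_0}(p_{Y_0}+h(\eta_{Y_0}+v_0))
$$
is zero as a germ in $(\eta,h)$. Multiply the part of the sum \eqref{eq:cancel} indexed by $\mathcal C(v_0)$ by all the non-zero differences. The product vanishes at the points $(\eta_N,1/N)$, so it is the zero germ. Hence the partial sum is the zero germ. Setting $\eta=0$ proves the claim.

\emph{Step 2: the matching is linear.} Fix $Y$. A pair $(v_0,v)$ satisfying \eqref{eq:match}, with $v_0\neq0$, gives an arc
$$
h\longmapsto F_{Y_0}(p_{Y_0}+hv_0)\cdot(p_{Y_0}+hv_0,\;p_Y+hv)
$$
in $\Sigma_{Y_0}\times\Sigma_Y$. It lies in the plane $\Pi$ spanned by $(p_{Y_0},p_Y)$ and $(v_0,v)$. By Proposition~\ref{prop:volume}(a), it lies in no affine line. All these planes lie in the rational subspace of $E_{Y_0}\times E_Y$ on which the two coordinate sums agree and the stiff rung coordinates agree.

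Let $W$ be a rational subspace of this space containing $(p_{Y_0},p_Y)$. The preimages of $\Sigma_{Y_0}$ and $\Sigma_Y$ in $W$ are smooth hypersurface germs, since the radial direction is transverse to both. Call $W$ good if they coincide. If $W$ is not good, their intersection has codimension at least $2$, and its exponential in integral coordinates on $W$ is semialgebraic. Corollary~\ref{cor:ax} gives finitely many non-zero rational forms on $W$, one of which is constant on each of our arcs in $W$. Since the arc lies in no line, that form vanishes on $\Pi$. By induction on $\dim W$, all the planes $\Pi$ lie in finitely many good subspaces.

A good subspace contains no vector $(0,v)$ or $(v,0)$ with $v\ne0$, since neither hypersurface contains a segment through its base point. So it is the graph of an injective linear map on a subspace of $E_{Y_0}$. Discard the $v_0$ that lie in one of the proper subspaces arising in this way, for any $Y$. For the remaining $v_0$, each member of $\mathcal C(v_0)$ is $(Y,Pv_0)$ for one of finitely many injective maps $P:E_{Y_0}\to E_Y$. These are isomorphisms by the choice of $Y_0$. They match the base points and hypersurfaces, and they preserve the coordinate sum and the stiff rung coordinate.

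\emph{Step 3: comparing the exponents.} One list $(Y_j,P_j)_j$ describes $\mathcal C(v_0)$ for a Zariski dense set of $v_0\in\mathbb A_{Y_0}$. For this list, the Taylor coefficients in $h$ of \eqref{eq:amplitude} are polynomials in $v_0$. So \eqref{eq:amplitude} holds for all $v_0\in\mathbb A_{Y_0}$.

Fix $v_1\in\mathbb A_{Y_0}$ and substitute $v_0=v_1+\xi/h$, where $\xi\in E_{Y_0}^0$ has coordinate sum zero. By analytic continuation, the identity holds for all small $\xi$ and all small $h>0$. As $h\downarrow0$, it reads
$$
\sum_j\epsilon_{Y_j}\bigl(c_j(\xi)+o(1)\bigr)\,e^{G_{Y_j}(p_{Y_j}+P_j\xi)/h}=0,\qquad c_j(\xi)>0 .
$$
For each $\xi$, the largest exponent must be attained by two terms of opposite signs. There are finitely many pairs of terms, so by analyticity one such pair $i,j$ has equal exponents for all small $\xi$. The ranks are equal, so \eqref{eq:sign} shows that $\delta(S_{Y_i})$ and $\delta(S_{Y_j})$ have opposite signs. We take the restriction of $P_jP_i^{-1}$ to $E^0_{Y_i}$.
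\end{proof}

\begin{proposition}\label{prop:permutation}
The map $P$ in Proposition~\ref{prop:linear} permutes the coordinates. In particular, there is a bijection between the edges of $Y$ and $Y'$ under which $\Sigma_Y^0=\Sigma_{Y'}^0$.
\end{proposition}
\begin{proof}
Identify $E_Y^0$ and $E_{Y'}^0$ with $\R^q$ by dropping the stiff rung coordinates. Then $q\ge2$, and both sliced hypersurfaces have normal $\mathbf 1=(1,\ldots,1)$ at the base point. By Proposition~\ref{prop:volume}(a), the Gauss map is a local diffeomorphism. For $\omega$ near $\mathbf 1$, let $L(\omega)$ be the point of $\Sigma_Y\cap E_Y^0$ with normal $\omega$. The ratios $\omega_i/\omega_j$ are semialgebraic functions of $\exp L$, so each $e^{L_i}$ is algebraic over $\CC(\omega)$.

Put $D=(P^{\top})^{-1}$. Then $D\mathbf 1=\mathbf 1$, and $D\omega$ is normal to the second hypersurface at $PL(\omega)$. The identity $G_{Y'}\circ P=G_Y$ says that
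\begin{equation}\label{eq:logs}
L(\omega)\cdot g(\omega)=0,\qquad\text{where } g(\omega):=\log\omega-D^{-1}\log(D\omega).
\end{equation}
The normalization of $\omega$ plays no role here, since $g$ is invariant under scaling. Both $g$ and $dg$ vanish at $\mathbf 1$.

Put $\lambda=L-L(\mathbf 1)$. Let $y_1,\ldots,y_s$ be a basis over $\Q$ for the span of the functions $\lambda_i$, $\log\omega_i$ and $\log(D\omega)_i$. All of these vanish at $\mathbf 1$. The Jacobian of $y$ has rank $q$, and the $e^{y_j}$ are algebraic over $\CC(\omega)$. By Theorem~\ref{thm:ax}, the $y_j$ are algebraically independent.

The $\lambda_i$ and $g_i$ are real linear forms in $y$, so \eqref{eq:logs} is a polynomial identity. Its quadratic part is $\sum\lambda_ig_i=0$. The $\lambda_i$ are linearly independent, because the hypersurface lies in no hyperplane. Completing them to a basis of the linear forms, we find $g=R\lambda$ for a skew-symmetric matrix $R$. Since $dg=0$ at $\mathbf 1$, each row of $R$ is normal to the hypersurface at the base point, so it is a multiple of $\mathbf 1$. The diagonal of $R$ is zero, so $R=0$.

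Thus $\log(D\omega)=D\log\omega$. The terms of second order at $\mathbf 1$ give $(\sum_jD_{ij}\xi_j)^2=\sum_jD_{ij}\xi_j^2$ for all $\xi$. As $D$ is invertible, it is a permutation matrix. Finally, $Pp_Y=p_{Y'}$, so $P$ matches the long edges, which are the non-zero coordinates of these vectors.
\end{proof}

\begin{proposition}\label{prop:recover}
If $\Sigma_Y^0=\Sigma_{Y'}^0$ under a bijection of edges, then $S_Y$ and $S_{Y'}$ are isometric.
\end{proposition}
\begin{proof}
\emph{Step 1: continuation to all weights.} For positive weights $c$, let
$$
\mathcal E_Y(c):=\min\sum_ic_i(\cosh L_i-1),
$$
where the minimum is over the configurations of $Y$. The function being minimized is proper and analytic, and its Hessian is positive definite. Indeed, a null vector would be a parallel vector field along the graph that is tangent to every non-constant edge. If it were non-zero, the lifted graph would lie in one geodesic, and $S_Y$ would be a cylinder. Hence the minimizer and $\mathcal E_Y$ are analytic on the whole positive orthant.

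Let $c$ be near the vector with entries $1/\sinh L_i(Y)$. The minimizer is then near $Y$, and its length vector lies in $\Sigma_Y^0$ by Proposition~\ref{prop:volume}(b). A configuration of $Y'$ has the same lengths, so $\mathcal E_{Y'}(c)\le\mathcal E_Y(c)$. By symmetry and analyticity, $\mathcal E_Y=\mathcal E_{Y'}$ on the orthant.

Let the weights on a set $T$ of edges tend to infinity. Then $\mathcal E_Y$ tends to the minimum over configurations that collapse $T$. By (N2), this is finite exactly when $T$ is a forest. So $Y$ and $Y'$ have the same spanning trees. Collapsing a spanning tree $T$ turns the other edges into generators $\gamma_i$ of $\pi_1(S_Y)$ and $\gamma_i'$ of $\pi_1(S_{Y'})$.

We use the hyperboloid model $\langle x,x\rangle=-1$. If $\gamma_i$ has translation length $l_i$ and its axis has unit normal $e_i$, then
$$
\cosh d(x,\gamma_ix)-1=(\cosh l_i-1)\bigl(1+\langle x,e_i\rangle^2\bigr).
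$$
Letting all but one of the remaining weights tend to zero gives $l_i=l_i'$. It follows that, for all positive $c$,
\begin{equation}\label{eq:axes}
\mu(c):=\min_{x\in\Hyp}\sum_ic_i\langle x,e_i\rangle^2=\min_{x\in\Hyp}\sum_ic_i\langle x,e_i'\rangle^2 .
\end{equation}
In particular, the axes of the $\gamma_i$ have a common point exactly when those of the $\gamma_i'$ do.

\emph{Step 2: axes without a common point.} In this case $\mu>0$. Let $x(c)$ be the first minimizer in \eqref{eq:axes}, and put $a_i(c)=\langle x(c),e_i\rangle$. Define $a_i'$ in the same way. Since $a_i^2=\partial\mu/\partial c_i$, we can choose the signs of the $e_i'$ so that the analytic functions $a_i$ and $a_i'$ agree. Let $I$ be the set of $j$ with $a_j\not\equiv0$. The Lagrange equation is $\sum_jc_ja_je_j=-\mu x$, and it gives
\begin{equation}\label{eq:gram}
\sum_{j\in I}\bigl(\langle e_i,e_j\rangle-\langle e_i',e_j'\rangle\bigr)c_ja_j(c)=0\qquad\text{for all }i.
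\end{equation}

The vectors $(c_ja_j(c))_{j\in I}$ fill an open set. To see this, start from one with no zero entry, and let $b$ be close to it. Let $x\in\Hyp$ be the positive multiple of $-\sum b_je_j$, and put $c_j=b_j/\langle x,e_j\rangle>0$ for $j\in I$. Both $x$ and $x(c)$ are critical points of $\sum_{j\in I}c_j\langle\cdot,e_j\rangle^2$. This function is strictly convex, since at least two distinct axes occur in $I$. So $x=x(c)$ and $b_j=c_ja_j(c)$.

By \eqref{eq:gram}, the families $(e_j)_{j\in I}$ and $(e_j')_{j\in I}$ have the same Gram matrix. Their spans contain timelike vectors, so they are non-degenerate and have dimension at least $2$. Hence a Lorentz transformation takes $e_j$ to $e_j'$ for $j\in I$. For $i\notin I$, the vector $e_i$ is orthogonal to every $x(c)$, and thus to the span of $(e_j)_{j\in I}$. The same holds for $e_i'$, so $e_i$ is taken to $\pm e_i'$. We get an isometry of $\Hyp$ that conjugates each $\gamma_i$ to $\gamma_i'$ or its inverse. So $S_Y$ and $S_{Y'}$ are isometric.

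\emph{Step 3: choosing the tree.} We use the following observation. If $\alpha$, $\beta$ and $\alpha\beta^{-1}$ are all represented by essential simple closed curves, then the axes of $\alpha$ and $\beta$ are distinct. Otherwise all three would generate the same infinite cyclic group, which is impossible.

Suppose that $Y$ has a pinch $y$. Take a cycle through $y$ in each side, and choose $T$ so that these cycles give two of the generators. In the embedded resolution they share exactly one rung, so by (N2) and the observation their axes are distinct. The cycles touch at $y$ without crossing, so they can be made disjoint. The two axes are then disjoint, and Step 2 applies.

Otherwise $Y$ is cubic and has no loops. Let $T$ be a spanning tree and $y$ a leaf of it. Let $\alpha,\beta$ be the generators given by the other two edges at $y$, oriented toward $y$. Exchange the tree edge at $y$ with the edge of $\beta$. This replaces $\alpha,\beta$ by $\alpha\beta^{-1},\beta^{-1}$ and leaves the other generators unchanged. By the observation, $\alpha$ and $\beta$ have distinct axes.

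In view of Step 2, we may assume that all axes for $T$ pass through a point $o$. Write $R_x$ for the half-turn about $x$. Then $\alpha=R_aR_o$ and $\beta=R_bR_o$, where $a$ and $b$ are the midpoints of $[o,\alpha o]$ and $[o,\beta o]$. So the axis of $\alpha\beta^{-1}=R_aR_b$ is the line through $a$ and $b$, which misses $o$.

If the rank is at least $3$, there is a third generator $\gamma$. After swapping $\alpha$ and $\beta$ if necessary, the axes of $\gamma$ and $\beta$ meet only in $o$. The axes of $\gamma$, $\beta^{-1}$ and $\alpha\beta^{-1}$ then have no common point, and Step 2 applies to the exchanged tree.

If the rank is $2$, then $Y$ consists of three parallel edges, and so does $Y'$, which has the same spanning trees. By Step 1, the axes of $\alpha'$ and $\beta'$ also cross, and the translation lengths of $\alpha,\beta,\alpha\beta^{-1}$ agree with their primed versions. These lengths are twice the side lengths of the triangle $oab$. The two triangles are congruent, so the two groups are conjugate by an isometry.
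\end{proof}

\begin{corollary}\label{cor:main}
Let $M$ and $M'$ be uniformly sampled closed oriented hyperbolic surfaces of equal area, and let $k\in\{0,1\}$. If $b_k^M(n,t)=b_k^{M'}(n,t)$ for all $n$ and all $t\in(0,\varepsilon)$, then $M$ and $M'$ are isometric.
\end{corollary}
\begin{proof}
If $\delta\ne0$, then Propositions~\ref{prop:linear}, \ref{prop:permutation} and \ref{prop:recover} give two isometric covers on which $\delta$ has opposite signs. This is impossible, so $\delta=0$. Hence $\mult_{M'}(M)=\mult_M(M)>0$, and $M$ is isometric to a cover of $M'$. The areas are equal, so this cover has degree one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $f$ be the density on $M'$, and let $A$ be the area of $M$. Write $P_2(t)$ and $P_3(t)$ for the probabilities that two, respectively three, sample points are pairwise within distance $t$. Then
$$
b_0(2,t)=2-P_2(t),\qquad b_0(3,t)=3-3P_2(t)+P_3(t),
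$$
so $P_2$ and $P_3$ are the same for $M$ and $M'$. In dimension $d$, as $t\to0$, they are asymptotic to positive universal multiples of $t^d\int f^2$ and $t^{2d}\int f^3$. Hence $d=2$, $\int f^2=A^{-1}$ and $\int f^3=A^{-2}$. It follows that $\int f(f-A^{-1})^2=0$. By continuity $f=A^{-1}$ everywhere, so $M'$ is sampled uniformly and has area $A$.

We now argue as in \cite{MN}. With $K$ the Gaussian curvature, a disc of radius $t$ has area \cite{Gray}
$$
\pi t^2\Bigl(1-\frac{K}{12}t^2+\frac{2K^2-3\Delta K}{720}t^4+O(t^6)\Bigr).
$$
Comparing the expansions of $P_2$ gives $\int_{M'}K=-A$ and $\int_{M'}K^2=A$. So $\int_{M'}(K+1)^2=0$, and $M'$ is hyperbolic. Corollary~\ref{cor:main} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The number $b_1^M(4,t)$ is the probability that four points span a $4$-cycle without diagonals. For small $t$ it equals $A^{-3}$ times a positive function of $t$ that does not depend on $M$. So the areas agree, and Corollary~\ref{cor:main} applies.
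\end{proof}

\section{Probability along a shortest geodesic}\label{sec:systole}
We end with the first global term in Proposition~\ref{prop:expansion}. Let $M$ be a uniformly sampled closed oriented hyperbolic surface of area $A$. Suppose its shortest closed geodesics have length $\ell$, and that there are $s$ of them, counted without orientation. Fix $n\ge3$.

For $t\le\ell/n$ we have $b_0^M(n,t)=b_0^{\rm loc}(n,t)$. In particular, Theorem~\ref{thm:zero} is false if the sample size is bounded while $\varepsilon$ is arbitrary. For $t$ slightly larger than $\ell/n$, an essential cycle needs all $n$ vertices and can have no chord. So only $n$-cycles along the shortest geodesics contribute, each with weight $1$. There are $(n-1)!$ oriented cycles on $n$ labeled vertices. The cyclic sum of the quadratic terms in \eqref{eq:fermi} has Hessian determinant $4\sinh^2(nt/2)/\sinh^nt$, and translation along the geodesic contributes a factor $\ell$. The computation leading to \eqref{eq:chain} gives, as $t\downarrow\ell/n$,
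$$
b_0^M(n,t)-b_0^{\rm loc}(n,t)\ \sim\ \frac{s\,\ell}{2\sinh(\ell/2)}\cdot\frac{(n-1)!\,\bigl(2\pi\sinh(\ell/n)\bigr)^{n/2}}{A^n\,\Gamma(3n/2)}\,(nt-\ell)^{3n/2-1}.
$$
The first factor is the weight of the shortest geodesics in the Selberg trace formula. Thus the expected Betti curve, which is Lipschitz by \cite{PvK}, is not $C^\infty$ at $t=\ell/n$.

\end{document}
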